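\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\ff}{\mathrm{f}}

\begin{document}
\title{Barrier Model Predictive Control with Infeasible References:
Practical ISS from Stabilizability and Strict Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability results for Model Predictive Control (MPC) with an infeasible reference usually rest on hypotheses about the optimal feasible trajectory, which the user does not know. We remove such hypotheses for linear time-varying systems with bounded convex constraints and bounded references. Uniform stabilizability and one uniformly strictly feasible trajectory suffice, provided that the horizon $N$ is long enough and a very small barrier term is added to the cost. We prove recursive feasibility and practical Input-to-State Stability (ISS) about the optimal trajectory, on which constraints may be active at all times. The gain is $O(N^{-1/4})$, with offset $O(e^{-c\sqrt N})$, if the horizon moves at every step. It is $O(N^{-1/2})$, with offset $O(e^{-cN})$, if the horizon moves every $\lfloor N/4\rfloor$ steps. The results hold locally for smooth nonlinear systems with nearly feasible references, under the same two conditions on the linearization. Examples show that no controller with preview $N$ improves on the order $N^{-1/2}$ or removes the exponential offset in this class, and that no terminal conditions can replace the barrier.
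\end{abstract}

\section{Introduction}
A reference supplied to a tracking controller often violates the dynamics or the constraints of the plant. The natural target is then the \emph{optimal feasible reference} $y^\rr$, which minimizes the tracking cost over an infinite horizon. An MPC controller sees only $N$ steps of the reference $r$, and one would like to know how close it stays to $y^\rr$.

Unreachable set points were treated in~\cite{rawlings}. For time-varying references and Linear Time-Varying (LTV) systems, Batkovic, Ali, Falcone and Zanon~\cite[Thm.~3]{batkovic} obtain ISS with $r-y^\rr$ as the input. They work with Lagrange multipliers of the infinite-horizon problem, assume stabilizing terminal conditions around $y^\rr$, and assume recursive feasibility of both the implemented problem and an ideal one. Their gain is not quantified, and they leave nonlinear systems open. The size of the gain matters: only a gain below one guarantees that the closed loop approximates $y^\rr$ better than $r$ itself does.

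Related results also need information about the optimal trajectory. Practical stability for unreachable references is proved in~\cite{koehler,long} from incremental stabilizability and strict dissipativity; \cite{koehler} gives conditions for the latter in periodic problems. General time-varying problems are covered in~\cite{pirkelmann}, assuming strict dissipativity and continuity of value functions at the optimal trajectory; see also the survey~\cite{survey}. Errors exponentially small in $N$ are known without constraints~\cite{lin21}, and under regularity conditions on the active constraints~\cite{xu,lin22}. The recent turnpike conditions of~\cite{pal} can be checked in advance, but concern steady states without inequality constraints.

This paper makes three contributions. First, for LTV systems with bounded convex constraints and bounded references, we derive bounded multipliers and strict dissipativity from uniform stabilizability and uniform strict feasibility. Second, under these conditions and for large $N$, we prove that MPC with a small barrier term is recursively feasible. If it starts on $y^\rr$ and its horizon moves every $m\le N/4$ steps, then
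\[
\sup_k\|y_k-y_k^\rr\|\le C(mN)^{-1/4}\sup_n\|r_n-y_n^\rr\|+Ce^{-c\sqrt{mN}} .
\]
No growth or continuity of a value function is assumed. Both results extend locally to nonlinear systems with nearly feasible references. Third, we prove that for $m=\lfloor N/4\rfloor$ both terms have the best possible form, and that the conclusion is false without the barrier, whatever the terminal conditions.

The theorem of~\cite{batkovic} is stated for every horizon and has neither a barrier nor an offset, so it is not a special case of ours. Our lower bounds show that an offset and some change to the scheme are unavoidable once its hypotheses are replaced by ours.

Several tools are borrowed. Rotated costs come from economic MPC~\cite{diehl} and are used as in~\cite{batkovic}. Exchanging pieces of trajectories near a turnpike follows~\cite{gruene}, and exponentially weighted estimates appear in~\cite{schaller}. Moving a trajectory inwards to make room for a correction is familiar from state-constrained control~\cite{soner} and tube MPC~\cite{mayne}. The inverse barrier is classical~\cite{fiacco}, and barrier MPC goes back to~\cite{wills}. That longer control horizons can improve MPC estimates was observed in~\cite{multistep}.

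Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:rot} studies $y^\rr$ and its multipliers, Section~\ref{sec:iss} proves the ISS estimate, and Section~\ref{sec:nl} treats nonlinear systems. The lower bounds are in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Write $y=(x,u)$, and consider the system and constraints
\begin{equation}\label{eq:sys}
x_{n+1}=f_n(y_n),\qquad y_n\in Z_n:=\{y: h_n(y)\le0\},
\end{equation}
where $h_n$ has $n_h$ components. A \emph{trajectory on $[k,T]$} consists of $y_k,\dots,y_{T-1}$ and $x_T$ satisfying the dynamics. It is \emph{feasible} if it also satisfies the constraints. For a reference $r_n=(r^x_n,r^u_n)$, the costs are
\[
q_n(y)=(y-r_n)^\top W(y-r_n),\qquad p_n(x)=(x-r_n^x)^\top P(x-r_n^x),
\]
with $I\preceq W\preceq\Gamma I$ and $0\preceq P\preceq\Gamma I$. The norm $\|\cdot\|$ is Euclidean, and $f_n'$ is the Jacobian of $f_n$. We fix the state $x_0^\rr$ from which the optimal feasible reference starts.

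\begin{Assumption}[Regularity and strict feasibility]\label{a:slater}
The components of $h_n$ are convex and $1$-Lipschitz. There are $D>0$, $\rho\in(0,1]$ and a trajectory $\bar y$ on $[0,\infty)$ with $\bar x_0=x_0^\rr$ such that, for all $n$, $h_n(\bar y_n)\le-\rho D$, and $Z_n$ and $r_n$ lie within distance $D$ of $\bar y_n$. The map $f_n$ is $C^1$, and $f_n'$ is $\kappa$-Lipschitz within distance $2D$ of $\bar y_n$.
\end{Assumption}

\begin{Assumption}[Uniform stabilizability]\label{a:stab}
We have $\|f_n'(\bar y_n)\|\le\Gamma$. There are $\alpha\in(0,1/2]$, gains with $\|K_n\|\le\Gamma$, and norms with $\|x\|\le\|x\|_n\le\Gamma\|x\|$, such that $\Pi_nx:=(x,K_nx)$ satisfies
\[
\|f_n'(\bar y_n)\Pi_nx\|_{n+1}\le(1-2\alpha)\|x\|_n\quad\text{for all }x,n .
\]
\end{Assumption}

The controller uses neither $\bar y$ nor $K_n$. For LTV systems $\kappa=0$. We allow $\kappa D\le\kappa_0$ for a small constant $\kappa_0$, which will give the nonlinear result. The positive constants $\kappa_0$, $c$ and $C$ depend only on $\rho,\alpha,\Gamma,n_h$, and $c$ and $C$ may change from line to line.

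Let $B_n(y):=\sum_i1/|h_{n,i}(y)|$. Given a weight $\xi>0$ and a scalar terminal constraint function $h^\ff_n$, the MPC problem at time $k$ is
\begin{subequations}\label{eq:mpc}
\begin{align}
\min\ &\sum_{n=k}^{k+N-1}\big[q_n(y_{n|k})+\xi D^3B_n(y_{n|k})\big]
+p_{k+N}(x_{k+N|k})+\frac{\xi D^3}{|h^\ff_{k+N}(x_{k+N|k})|}\\
\text{s.t. }&x_{k|k}=x_k,\quad x_{n+1|k}=f_n(y_{n|k}),\quad h_n(y_{n|k})<0,\quad k\le n<k+N,\\
&h^\ff_{k+N}(x_{k+N|k})<0 .
\end{align}
\end{subequations}
This is the practical formulation of~\cite{batkovic} with a barrier on its inequalities. It is solved at $k=0,m,2m,\dots$, and the first $m$ inputs of any global minimizer are applied. The usual receding horizon is $m=1$. For $m>1$ one may also re-optimize in between with the terminal time held fixed. By the principle of optimality, this produces no new closed-loop trajectories.

\section{Optimal Feasible Reference}
Following~\cite{batkovic}, consider the Optimal Control Problem (OCP)
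\begin{equation}\label{eq:ocp}
\min\Big\{\sum_{n=0}^{T-1}q_n(y_n)+p_T(x_T):\ y\text{ feasible on }[0,T],\ x_0=x_0^\rr\Big\}.
\end{equation}
By compactness, minimizers exist and have a pointwise limit point as $T\to\infty$. Let $y^\rr$ be any such limit point; Remark~\ref{rem:unique} shows that it is unique. We use two measures of infeasibility:
\[
\delta:=\sup_n\|r_n-y_n^\rr\|,\qquad
\varepsilon:=\sup_{n,i}\max\big\{\|r_0^x-x_0^\rr\|,\ \|r^x_{n+1}-f_n(r_n)\|,\ h_{n,i}(r_n)\big\}.
\]
The first is the size of the ISS input of~\cite{batkovic}. The second can be read off the reference.

In the lemmas and proofs of Sections~\ref{sec:rot} and~\ref{sec:iss} we use the coordinates $(y_n-\bar y_n)/D$ and divide the costs by $D^2$. Thus
\[
\bar y=0,\quad x_0^\rr=0,\quad f_n(0)=0,\quad D=1,\quad\delta\le2,\quad\kappa\le\kappa_0,
\]
and $Z_n$ contains the ball of radius $\rho$ about $0$. For small $\kappa_0$ and $\|y\|\le2$,
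\begin{equation}\label{eq:contr}
\|f_n'(y)\|\le2\Gamma,\qquad\|f_n'(y)\Pi_ne\|_{n+1}\le(1-\alpha)\|e\|_n .
\end{equation}
Put $\eta:=\rho/(2+2\Gamma)$. If $\|e\|_n\le\eta$, then $\|\Pi_ne\|\le\rho/2$ and $h_n(\Pi_ne)\le-\rho/2$.

\subsection{Multipliers and Rotated Costs}\label{sec:rot}
The first lemma repairs violations of the dynamics. It pulls a sequence towards $\bar y$ by a slowly varying fraction $\theta_n$, and uses the room gained for a feedback correction.

\begin{Lemma}\label{lem:repair}
For small $\kappa_0$, there is $b\in(0,1]$, depending only on $\rho,\alpha,\Gamma$, with the following property. Let $\|y_n\|\le1$ for $k\le n<T\le\infty$, and $\|x_T\|\le2\Gamma$ if $T<\infty$. Let $\theta_n\in(0,1]$, $0\le\theta_*\le\inf_n\theta_n$ and $\beta_n:=1-\theta_n+\theta_*$ satisfy
\[
|\ln\theta_{n+1}-\ln\theta_n|\le b,\qquad\beta_n\|f_n(y_n)-x_{n+1}\|\le b\theta_n .
\]
Then every $e_k$ with $\|e_k\|_k\le\eta$ extends to a sequence with $\|e_n\|_n\le\eta$ such that
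\[
\hat y_n=\beta_ny_n+\theta_n\Pi_ne_n,\qquad\hat x_T=\beta_Tx_T+\theta_Te_T
\]
is a trajectory. Moreover,
\begin{equation}\label{eq:margin}
\|\hat y_n-y_n\|\le2\theta_n,\qquad h_n(\hat y_n)\le(1-\theta_n)h_n(y_n)-\theta_n\rho/2+\theta_* .
\end{equation}
\end{Lemma}
\begin{proof}
The dynamics hold if we define $e_{n+1}$ by
\[
\theta_{n+1}e_{n+1}=[f_n(\hat y_n)-f_n(\beta_ny_n)]+[f_n(\beta_ny_n)-\beta_nf_n(y_n)]
+\beta_n[f_n(y_n)-x_{n+1}]+(\beta_n-\beta_{n+1})x_{n+1}.
\]
Suppose $\|e_n\|_n\le\eta$. By~\eqref{eq:contr}, the first term has $\|\cdot\|_{n+1}$-norm at most $(1-\alpha)\theta_n\eta$. Since $f_n(0)=0$, the second has norm at most $\kappa(1-\beta_n)\le\kappa\theta_n$. The last two have norm at most $Cb\theta_n$. Hence, for small $b$ and $\kappa_0$,
\[
\theta_{n+1}\|e_{n+1}\|_{n+1}\le\theta_n[(1-\alpha)\eta+C(\kappa+b)]\le\theta_ne^{-b}\eta\le\theta_{n+1}\eta .
\]
Finally, $\hat y_n=(1-\theta_n)y_n+\theta_n\Pi_ne_n+\theta_*y_n$. This gives~\eqref{eq:margin}, because the components of $h_n$ are convex and $1$-Lipschitz.
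\end{proof}

\begin{Theorem}\label{thm:rot}
Let Assumptions~\ref{a:slater} and~\ref{a:stab} hold with $\kappa D\le\kappa_0$. Then $\delta\le C\varepsilon$, and there are multipliers with $\|\lambda_n\|\le C\delta$ such that the rotated cost
\[
\bar q_n(y):=q_n(y)-q_n(y_n^\rr)+\lambda_n^\top(x-x_n^\rr)-\lambda_{n+1}^\top(f_n(y)-x_{n+1}^\rr)
\]
satisfies, for all $n\ge0$ and $y\in Z_n$,
\begin{equation}\label{eq:diss}
\bar q_n(y)\ge\tfrac12\|y-y_n^\rr\|^2,\qquad\|\nabla\bar q_n(y)\|\le C(\|y-y_n^\rr\|+\delta).
\end{equation}
\end{Theorem}
\begin{proof}
\emph{Multipliers.} We use the Fritz John rule~\cite[Thm.~6.1.1]{clarke}: at a minimizer of a $C^1$ function over a closed convex set, subject to $C^1$ equalities, there are multipliers, not all zero and nonnegative for the cost, for which the negative gradient of the Lagrangian is normal to the set. For a minimizer $y$ of~\eqref{eq:ocp}, this gives $\pi\in\{0,1\}$ and $\lambda$ with $(\pi,\lambda)\ne0$, and outward normals $\nu_n$ to $Z_n$ at $y_n$, such that
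\begin{equation}\label{eq:kkt}
\pi\nabla q_n(y_n)+(\lambda_n,0)-f_n'(y_n)^\top\lambda_{n+1}+\nu_n=0,\qquad\lambda_T=-\pi\nabla p_T(x_T).
\end{equation}
Let $g_n:=\pi\|y_n-r_n\|$ for $n<T$ and $g_T:=\pi\|x_T-r_T^x\|$. Let $l_n$ be the norm of $\lambda_n$ dual to $\|\cdot\|_n$.

Since $Z_n$ contains the ball of radius $\rho$, we have $\nu_n^\top y_n\ge\rho\|\nu_n\|$. Also $\|f_n'(y_n)y_n-x_{n+1}\|\le\kappa$. Taking the inner product of~\eqref{eq:kkt} with $y_n$, and then with $\Pi_ne$, gives
\begin{align*}
\lambda_{n+1}^\top x_{n+1}-\lambda_n^\top x_n&\ge\rho\|\nu_n\|-Cg_n-C\kappa l_{n+1},\\
l_n&\le(1-\alpha)l_{n+1}+C_1(\|\nu_n\|+g_n).
\end{align*}
Set $\omega_n:=\lambda_n^\top x_n+(\rho/C_1)(1-\alpha/2)l_n$. Eliminating $\|\nu_n\|$, we obtain for small $\kappa_0$
\begin{equation}\label{eq:omega}
\omega_{n+1}-\omega_n\ge c\,l_n-Cg_n .
\end{equation}
Here $|\omega_n|\le Cl_n$ and $l_T\le Cg_T$, and $\omega_0\ge0$ because $x_0=0$. Fix $j$, multiply~\eqref{eq:omega} by $\chi_n:=e^{-\gamma|n-j|}$ with $0<\gamma\le1$, and sum by parts:
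\[
c\sum_{n=0}^T\chi_nl_n\le C\sum_{n=0}^T\chi_ng_n+C\gamma\sum_{n=0}^T\chi_nl_n .
\]
For a small constant $\gamma=\gamma_0$ the last term is absorbed, and so
\begin{equation}\label{eq:lambda}
\|\lambda_j\|\le C\sum_ne^{-\gamma_0|n-j|}g_n .
\end{equation}
If $\pi=0$, this forces $\lambda=0$. Hence $\pi=1$.

The $g_n$ are bounded uniformly in $n$ and $T$. We may therefore pass to the limit along a subsequence on which the minimizers tend to $y^\rr$ and the multipliers converge. The first equation in~\eqref{eq:kkt} and the bound~\eqref{eq:lambda} then hold at $y^\rr$, with $g_n=\|y_n^\rr-r_n\|$. In particular, $\|\lambda_n\|\le C\delta$.

\emph{Rotated cost.} By~\eqref{eq:kkt}, $\nabla\bar q_n(y_n^\rr)^\top(y-y_n^\rr)\ge0$ on $Z_n$. Taylor's formula gives $\bar q_n(y)\ge(1-C\kappa\delta)\|y-y_n^\rr\|^2$, which proves the first part of~\eqref{eq:diss} for small $\kappa_0$. The second follows from~\eqref{eq:contr} and $\|\lambda_n\|\le C\delta$.

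\emph{Bound on $\delta$.} The argument applies to any positive upper bound for $\varepsilon$, so assume $\varepsilon>0$. The points $y_n=\rho r_n/(\rho+\varepsilon)$ lie in $Z_n$, violate the dynamics by at most $C\varepsilon$, and have $\|x_0\|\le\varepsilon$. Apply Lemma~\ref{lem:repair} with $\theta_*=0$, $\theta_n\equiv\theta=\min\{1,C\varepsilon\}$ for a large $C$, and $e_0=-(1-\theta)x_0/\theta$. This gives a feasible trajectory $z$ from $0$ with $\|z_n-r_n\|\le C\varepsilon$.

Put $d_n:=\lambda_n^\top(z_n^x-x_n^\rr)$, so that $d_0=0$. From $\bar q_n(z_n)\ge0$ we get $g_n^2\le C\varepsilon^2+d_n-d_{n+1}$. Summation by parts gives
\[
\sum_n\chi_ng_n^2\le C\varepsilon^2\sum_n\chi_n+C\gamma\sum_n\chi_n\big(\|\lambda_n\|^2+g_n^2+\varepsilon^2\big).
\]
For $\gamma\le\gamma_0/2$, \eqref{eq:lambda} and the Cauchy--Schwarz inequality give $\sum\chi_n\|\lambda_n\|^2\le C\sum\chi_ng_n^2$, with $C$ independent of $\gamma$. Taking $\gamma$ to be a small constant yields $g_j\le C\varepsilon$ for every $j$.
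\end{proof}

\subsection{Barrier MPC and ISS}\label{sec:iss}
The terminal set need not be invariant, and the terminal cost need not be a Lyapunov function. We ask only for the following.

\begin{Assumption}[Terminal constraint]\label{a:term}
For all $n$, $h_n^\ff$ is $1$-Lipschitz and $h_n^\ff(x_n^\rr)\le-\rho D$.
\end{Assumption}

This holds for $h_n^\ff\equiv-\rho D$, that is, with no terminal constraint. By Theorem~\ref{thm:rot}, it also holds for a ball of radius at least $C\varepsilon+\rho D$ about the infeasible reference $r_n^x$. Neither choice requires knowledge of $y^\rr$.

Let $1\le m\le N/4$, and set
\begin{equation}\label{eq:xi}
H:=\sqrt{mN},\qquad\xi:=e^{-aH},\qquad0<a\le a_0,
\end{equation}
where the constant $a_0\le b/128$ is fixed in Lemma~\ref{lem:plan}. Throughout, $N\ge N_0$, where $N_0$ is large and depends only on $a,\rho,\alpha,\Gamma,n_h$. Since $N\le H^2$, any fixed positive power of $\xi$ times a fixed power of $N$ is then small. Define
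\[
\tau:=\lceil4aH/b\rceil+1,\quad M:=m\big\lfloor\tfrac12\sqrt{N/m}\big\rfloor,\quad Q:=\lfloor N/8\rfloor,\quad
\zeta:=N\sqrt\xi,\quad\Delta:=\delta^2/N+\zeta .
\]
These satisfy
\[
e^{-b(\tau-1)}\le\xi^4,\qquad H/4\le M\le H/2\le N/4,\qquad\tau\le M/4\le Q .
\]

For trajectories with $h_n(y_n)<0$, write
\[
L_{s,t}(y):=\sum_{n=s}^{t-1}\big[\bar q_n(y_n)+\xi B_n(y_n)\big],\qquad
\bar p_T(x):=p_T(x)+\lambda_T^\top(x-x_T^\rr)+\frac{\xi}{|h_T^\ff(x)|}.
\]
All terms of $L$ are nonnegative. With $T=k+N$, the multiplier terms telescope, so the objective of~\eqref{eq:mpc} equals $L_{k,T}(y)+\bar p_T(x_T)$ up to a constant. The deviations from $y^\rr$ just before and just after a time $t$ are measured by
\[
S_t^-(y):=\sum_{n<t}e^{-b(t-1-n)}\|y_n-y_n^\rr\|^2,\qquad
S_t^+(y):=\sum_{n\ge t}e^{-b(n-t)}\|y_n-y_n^\rr\|^2,
\]
where the sums run over the stages of $y$. Both are at most $C$. Finally, let $\varphi(S):=S+\delta\sqrt S$, which is increasing and subadditive.

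The next lemma constructs a detour through $y^\rr$ and explains the role of the barrier. Lemma~\ref{lem:repair} lets $\theta_n$ grow exponentially, so a margin as small as $\xi^2$ allows a correction of order one after $\tau$ steps.

\begin{Lemma}\label{lem:detour}
Let $T=k+N$ and $k+\tau\le t\le T-\tau$. Let $y^-$ be a trajectory on $[k,t]$ from $x_k$ with $h_n(y_n^-)\le-\xi^2$.
\begin{enumerate}
\item[i)] Problem~\eqref{eq:mpc} has a feasible point $\hat y$ with $L_{k,T}(\hat y)+\bar p_T(\hat x_T)\le L_{k,t}(y^-)+C$.
\item[ii)] Let $t<t'\le T-\tau$. Let $y^+$ be a trajectory on $[t',T]$ with $h_n(y_n^+)\le-\xi^2$ and $h_T^\ff(x_T^+)\le-\xi^2$. Put $S=S_t^-(y^-)+S_{t'}^+(y^+)$. Then~\eqref{eq:mpc} has a feasible point $\hat y$ with
\[
L_{k,T}(\hat y)+\bar p_T(\hat x_T)\le L_{k,t}(y^-)+L_{t',T}(y^+)+\bar p_T(x_T^+)+C(\varphi(S)+\zeta).
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
We start with ii). Let $y$ equal $y^-$ for $n<t$, $y^\rr$ for $t\le n<t'$, and $y^+$ from $t'$ on. It violates the dynamics only at $n=t-1$ and $n=t'-1$, and by~\eqref{eq:contr} these violations are at most $2\Gamma\sqrt S$. Put $\sigma:=\min\{1,2\Gamma\sqrt S/b\}$, $\theta_*:=\xi^4$ and
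\[
\theta_n:=\max\big\{\theta_*,\ \sigma e^{-b|n-t+1|},\ \sigma e^{-b|n-t'+1|},\ \sqrt\xi\,e^{-b\operatorname{dist}(n,[t,t'])}\big\}.
\]
The hypotheses of Lemma~\ref{lem:repair} hold. This is immediate if $\sigma<1$. If $\sigma=1$, then $\theta_n=1$ and $\beta_n=\xi^4$ at the two violations, which suffices for large $N$. Take $e_k=0$. Since $\theta_k=\theta_T=\theta_*$, the resulting trajectory has $\hat x_k=x_k$ and $\|\hat x_T-x_T^+\|\le\xi^4$.

To bound the barrier terms, we use
\begin{equation}\label{eq:inv}
0<\frac1{A-\xi^4}\le\frac1A+2\qquad\text{for }A\ge\xi^2 .
\end{equation}
By~\eqref{eq:margin}, $-h_{n,i}(\hat y_n)\ge A-\xi^4$ with $A=(1-\theta_n)|h_{n,i}(y_n)|+\theta_n\rho/2$. For $t\le n<t'$ we have $A\ge\sqrt\xi\rho/2$, so $\xi B_n(\hat y_n)\le C\sqrt\xi$. For the other $n$ we have $A\ge\min\{|h_{n,i}(y_n)|,\rho/2\}\ge\xi^2$, so $\xi B_n(\hat y_n)\le\xi B_n(y_n)+C\xi$. Likewise, \eqref{eq:inv} gives $h_T^\ff(\hat x_T)<0$ and $\bar p_T(\hat x_T)\le\bar p_T(x_T^+)+C\xi$. In particular, $\hat y$ is feasible for~\eqref{eq:mpc}.

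For the remaining terms, \eqref{eq:diss} and the Cauchy--Schwarz inequality give
\[
\sum_n[\bar q_n(\hat y_n)-\bar q_n(y_n)]\le C\sum_n\theta_n\big(\|y_n-y_n^\rr\|+\delta+\theta_n\big)
\le C\sigma(\sqrt S+\delta+\sigma)+C\zeta .
\]
Since $\sigma\le C\sqrt S$ and $\bar q_n(y_n^\rr)=0$, this proves ii).

For i), use the same construction with $t'=T$, $x_T=x_T^\rr$ and $S=S_t^-(y^-)\le C$, and omit the third entry of the maximum. Now $\theta_T=\sqrt\xi$, so $\|\hat x_T-x_T^\rr\|\le C\sqrt\xi$. Assumption~\ref{a:term} gives $h_T^\ff(\hat x_T)\le-\rho/2$ and $\bar p_T(\hat x_T)\le C$. The other estimates are unchanged.
\end{proof}

A \emph{candidate at time $k$} is a trajectory $y$ from $x_k$ on some interval $[k,t]$, such that
\[
k+\tau\le t\le k+4Q,\qquad h_n(y_n)<0,\qquad L_{k,t}(y)\le N^2 .
\]
The last bound implies $h_n(y_n)\le-\xi/N^2\le-\xi^2$.

\begin{Lemma}\label{lem:plan}
If there is a candidate at time $k$, then~\eqref{eq:mpc} has a minimizer. Every minimizer $y^\star$ has the following properties, where $\Phi_k:=L_{k,k+4Q}(y^\star)$.
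\begin{enumerate}
\item[i)] For some $t\in(k+3Q,k+4Q]$, we have $\varphi(S_t^-(y^\star))\le C\Delta$.
\item[ii)] For every candidate $y$, defined on $[k,t]$,
\begin{equation}\label{eq:compare}
\Phi_k\le L_{k,t}(y)+C\varphi(S_t^-(y))+C\Delta .
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:detour}~i) the problem is feasible. Its sublevel sets are compact, so a minimizer exists. The first two terms of $\bar p_T$ are bounded, whence
\[
L_{k,T}(y^\star)+\xi/|h_T^\ff(x_T^\star)|\le N^2+C\le1/\xi .
\]
Thus $y^\star$ satisfies all inequalities with margin $\xi^2$, and its pieces may be used in Lemma~\ref{lem:detour}.

We first bound the cost of the middle of $y^\star$. For $\tau\le i\le2Q$, put
\[
E_i:=L_{k+i,T-i}(y^\star),\qquad F_i:=S_{k+i}^-(y^\star)+S_{T-i}^+(y^\star),\qquad U_i:=2E_i+F_i .
\]
Lemma~\ref{lem:detour}~ii), with $t=k+i$ and $t'=T-i$, and optimality give $E_i\le C(\varphi(F_i)+\zeta)$. Hence $U_i\le C_2(\varphi(F_i)+\zeta)$ for a constant $C_2$. By~\eqref{eq:diss}, $F_{i+1}\le e^{-b}F_i+2(E_i-E_{i+1})$, that is,
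\[
U_{i+1}\le U_i-(1-e^{-b})F_i .
\]
Let $w_i:=\max\{0,U_i-C_2\zeta\}$. Since $w_i\le C_2\varphi(F_i)$, there is a constant $c\in(0,1)$ with
\[
w_{i+1}\le w_i-c\min\{w_i,w_i^2/\delta^2\},
\]
where the minimum means $w_i$ if $\delta=0$. While $w_i>\delta^2$, the sequence contracts by the factor $1-c$. Afterwards, as long as it is positive, $1/w_i$ increases by at least $c/\delta^2$ per step. There are at least $Q$ steps, so one of the two phases covers half of them. As $w_\tau\le CN^2$, we obtain
\[
w_{2Q}\le CN^2e^{-c_1N}+C\delta^2/N,
\]
with $c_1>0$ independent of $a$. Fix $a_0:=\min\{b/128,c_1\}$. Then $N^2e^{-c_1N}\le C\zeta$, and therefore
\begin{equation}\label{eq:middle}
L_{k+2Q,k+6Q}(y^\star)\le E_{2Q}\le C\Delta .
\end{equation}

By~\eqref{eq:diss} and~\eqref{eq:middle}, the sum of $S_t^-(y^\star)$ over $t\in(k+3Q,k+4Q]$ is at most $C(\Delta+Qe^{-bQ})\le C\Delta$. One of these terms is at most $C\Delta/N$. Since
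\[
\varphi(C\Delta/N)\le C(\Delta+\delta^2/N)\le C\Delta,
\]
this proves i). In the same way, some $t'\in(k+4Q,k+5Q]$ has $\varphi(S_{t'}^+(y^\star))\le C\Delta$. Apply Lemma~\ref{lem:detour}~ii) to the candidate $y$ and to $y^\star$ on $[t',T]$. Optimality bounds $L_{k,t'}(y^\star)$ by the right-hand side of~\eqref{eq:compare}, and $\Phi_k\le L_{k,t'}(y^\star)$.
\end{proof}

The quantity $\Phi_k$ serves as the ISS-Lyapunov function in the main theorem, which we state in the original coordinates.

\begin{Theorem}\label{thm:iss}
Let Assumptions~\ref{a:slater}--\ref{a:term} hold with $\kappa D\le\kappa_0$. Choose $\xi$ by~\eqref{eq:xi}, with $N\ge N_0$ and $1\le m\le N/4$. Suppose that some trajectory on $[0,N]$ from $x_0$ satisfies $h_n\le-\xi D$. Then Problem~\eqref{eq:mpc} has a minimizer at every update time, the closed loop satisfies the constraints, and for all $k\ge0$
\begin{equation}\label{eq:iss}
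\|y_k-y_k^\rr\|\le C\Big(\sqrt H\,e^{-ck/H}\|x_0-x_0^\rr\|+\frac{\delta}{\sqrt H}+De^{-aH/5}\Big).
\end{equation}
Here $H=\sqrt{mN}$, and $\delta$ may be replaced by $\varepsilon$. The constants $\kappa_0,a_0,c,C$ depend only on $\rho,\alpha,\Gamma,n_h$, and $N_0$ depends on these and on $a$.
\end{Theorem}
\begin{proof}
Let $s:=\|x_0\|$ and $R:=\delta^2/H+N\zeta$. Note that $R\le C$ and $\Delta\le(M/m)\Delta\le R$.

\emph{Initial time.} The assumed trajectory, restricted to $[0,\tau]$, has $L_{0,\tau}\le C\tau\le CH$. It is therefore a candidate, and~\eqref{eq:compare} gives $\Phi_0\le CH$.

If $\|x_0\|_0\le\eta$, there is a better candidate. Apply Lemma~\ref{lem:repair} to $y^\rr$ with
\[
\theta_*=0,\qquad\theta_n=\max\{\sqrt\xi,\ e^{-bn}\|x_0\|_0/\eta\},\qquad e_0=x_0/\theta_0 .
\]
The result starts at $x_0$. By~\eqref{eq:margin} and~\eqref{eq:diss}, it has $L_{0,\tau}\le C(s^2+\delta s+\zeta)$ and $S_\tau^-\le C(s^2+\xi)$. Now use~\eqref{eq:compare} and $\delta s\le Hs^2+\delta^2/H$. If instead $\|x_0\|_0>\eta$, then $H\le CHs^2$. In both cases,
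\begin{equation}\label{eq:init}
\Phi_0\le C(Hs^2+R).
\end{equation}

\emph{One update.} Let $y$ denote the closed loop. Suppose that there is a candidate at the update time $k$ and that $\Phi_k\le N^2$. Take $t$ from Lemma~\ref{lem:plan}~i). Since $m\le2Q+1$, we have $t-(k+m)\ge Q\ge\tau$. Moreover,
\[
L_{k+m,t}(y^\star)\le\Phi_k-L_{k,k+m}(y).
\]
So $y^\star$ restricted to $[k+m,t]$ is a candidate at time $k+m$. The next problem has a minimizer, and~\eqref{eq:compare} gives
\begin{equation}\label{eq:descent}
\Phi_{k+m}\le\Phi_k-L_{k,k+m}(y)+C\Delta .
\end{equation}

\emph{One block.} Let $k$ be a multiple of $M$ at which there is a candidate, and suppose that $\Phi_k\le N^2/2$. We may apply~\eqref{eq:descent} $M/m$ times, because the total increase is at most $CR\le N^2/2$. With $E:=L_{k,k+M}(y)$, this gives
\begin{equation}\label{eq:block}
\Phi_{k+M}+E\le\Phi_k+CR\le N^2 .
\end{equation}
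Hence the closed loop itself, on $[k,t]$, is a candidate at time $k$ for every $t\in(k+M/2,k+M]$. The sum of $S_t^-$ over these candidates is at most $CE$, so one of them has $S_t^-\le CE/M$. By~\eqref{eq:compare},
\[
\Phi_k\le E+C\big(E/M+\delta\sqrt{E/M}+\Delta\big)\le C(E+R).
\]
Together with~\eqref{eq:block}, this yields $\Phi_{k+M}\le(1-c)\Phi_k+CR$ for a constant $c\in(0,1)$.

\emph{Conclusion.} By induction,
\[
\Phi_{jM}\le(1-c)^j\Phi_0+CR .
\]
The right-hand side is at most $CH\le N^2/2$, so the induction continues for all $j$. This proves recursive feasibility. For $jM\le k<(j+1)M$, \eqref{eq:diss}, \eqref{eq:block} and~\eqref{eq:init} give
\[
\|y_k-y_k^\rr\|^2\le2\Phi_{jM}+CR\le C\big(He^{-ck/H}s^2+\delta^2/H+N^2\sqrt\xi\big).
\]
Take square roots and use $N\xi^{1/4}\le\xi^{1/5}$. Theorem~\ref{thm:rot} allows $\delta$ to be replaced by $\varepsilon$.
\end{proof}

\begin{Remark}\label{rem:init}
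The condition on $x_0$ holds whenever $\|x_0-x_0^\rr\|\le\eta D/\Gamma$, by using the feedback $K_n$ about $\bar y$. For LTV systems it is close to necessary. If a feasible trajectory on $[0,N]$ starts at $x$, then by convexity $x_0=(1-\xi/\rho)x+(\xi/\rho)x_0^\rr$ satisfies the condition.
\end{Remark}

\begin{Remark}\label{rem:unique}
Take $x_0=x_0^\rr$, no terminal constraint, and let $N\to\infty$. By~\eqref{eq:iss}, the same closed loops converge to every limit point of the minimizers of~\eqref{eq:ocp}. These minimizers therefore converge, and $y^\rr$ is unique.
\end{Remark}

\subsection{Nonlinear Systems}\label{sec:nl}
The condition $\kappa D\le\kappa_0$ can be met by working in a tube about the reference. The hypotheses then involve only the linearization along $r$, and $Z_n$ may be unbounded. Second-order sufficient conditions and strict dissipativity, suggested as possible hypotheses in~\cite[Rems.~2 and~4]{batkovic}, need not be assumed.

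\begin{Corollary}\label{cor:nl}
Let the components of $h_n$ be convex and $1$-Lipschitz. Let $f_n$ be $C^1$, with $f_n'$ $\kappa$-Lipschitz within distance $1$ of $r_n$, for any $\kappa$. Suppose that Assumption~\ref{a:stab} holds with $r_n$ in place of $\bar y_n$, and that for some $\rho\in(0,1]$ there are $v_n=(v_n^x,v_n^u)$ with
\[
v_0^x=0,\qquad v_{n+1}^x=f_n'(r_n)v_n,\qquad\|v_n\|\le1,\qquad h_n(r_n+v_n)\le-\rho .
\]
Then there is $C_0$, depending only on $\rho,\alpha,\Gamma,n_h,\kappa$, such that the following holds for every $\mu>0$ with $C_0\varepsilon\le\mu\le1/C_0$. Append $\|y-r_n\|-\mu$ to $h_n$, both in~\eqref{eq:mpc} and in~\eqref{eq:ocp}, and set $h_n^\ff(x)=\|x-r_n^x\|-\mu$. Then Theorems~\ref{thm:rot} and~\ref{thm:iss} apply with $D=2\mu$, with constants independent of $\mu$ and $\varepsilon$, to every $x_0$ with $\|x_0-x_0^\rr\|\le\mu/C_0$. The appended constraint is inactive along $y^\rr$.
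\end{Corollary}
\begin{proof}
Define a trajectory $\bar y_n=r_n+\mu v_n/2+\Pi_ne_n$ by
\[
e_0=x_0^\rr-r_0^x,\qquad e_{n+1}=f_n(\bar y_n)-r_{n+1}^x-\mu v_{n+1}^x/2 .
\]
As long as $\|\bar y_n-r_n\|\le\mu$, Taylor's formula gives
\[
\|e_{n+1}\|_{n+1}\le(1-2\alpha)\|e_n\|_n+\Gamma(\varepsilon+\kappa\mu^2).
\]
For large $C_0$, induction yields $\|\Pi_ne_n\|\le C(\varepsilon+\kappa\mu^2)\le\rho\mu/8$ and $\|\bar y_n-r_n\|\le5\mu/8$. By convexity,
\[
h_n(\bar y_n)\le\varepsilon-\rho\mu/2+\rho\mu/8\le-\rho\mu/4 .
\]
So the extended constraints satisfy Assumption~\ref{a:slater} with $D=2\mu$ and margin $\rho/8$. Since $\|f_n'(\bar y_n)-f_n'(r_n)\|\le\kappa\mu$, Assumption~\ref{a:stab} holds with $\alpha/2$ and $\Gamma+1$, and $\kappa D\le\kappa_0$, once $C_0$ is large. Theorem~\ref{thm:rot} now gives $\delta\le C\varepsilon\le\mu/2$. This shows that the appended constraint is inactive and that Assumption~\ref{a:term} holds. Remark~\ref{rem:init} covers the initial states.
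\end{proof}

Here $y^\rr$ is optimal among the trajectories in the tube. If $\varepsilon>0$ is known, one may take $\mu=C_0\varepsilon$. The offset is then absorbed, and the last two terms of~\eqref{eq:iss} together are $O(\varepsilon(mN)^{-1/4})$.

\section{Examples}\label{sec:examples}
Two linear examples show how far Theorem~\ref{thm:iss} can be improved. A controller has \emph{preview $N$} if $u_k$ is a function of $k$, $x_0,\dots,x_k$ and $r_0,\dots,r_{k+N}$. It may know the plant completely. We always take $x_0=x_0^\rr$, so that there is no transient term, and we call $\|y_k-y_k^\rr\|$ the \emph{error}.

\begin{Theorem}\label{thm:lower}
There are a time-invariant linear plant for i) and ii), and an LTV plant for iii), for which the following statements hold for every $N\ge1$. Both plants have polytopic constraints and satisfy Assumptions~\ref{a:slater} and~\ref{a:stab}, with the same constants for all the references involved.
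\begin{enumerate}
\item[i)] Consider~\eqref{eq:mpc} without the barrier and with non-strict inequalities. Allow any $m\le N$, and any terminal costs and sets that depend on the reference only up to the terminal time. For each update time $k\ge3$, there is a reference for which either some MPC problem has no minimizer, or the error at time $k+N+1$ is at least $1/4$.
\item[ii)] Consider any controller with preview $N$ that respects the constraints. Let $d\in(0,1/8]$ and $k\ge3$. Either the error at time $k+1$ exceeds $(d/3)(2/3)^N$ for a reference with $\delta=0$, or the error reaches $1/4$ at a later time for a reference with $\delta\le2d$.
\item[iii)] For any controller with preview $N$ and any $d\in(0,1]$, there are arbitrarily late times at which the error is at least $\delta/(4\sqrt{N+1})$ for some reference with $d\le\delta\le2d$.
\end{enumerate}
\end{Theorem}
\begin{proof}
The first plant has $x,u\in\mathbb R^2$ and
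\[
x_{n+1}=u_n,\qquad0\le u^i\le\tfrac32x^i,\quad x^i\le2\quad(i=1,2),\qquad u^1+u^2\le1 .
\]
Take $x_0=(\frac14,\frac14)$, $\bar x_n=\bar u_n=x_0$ and $K_n=0$. Let $r^0$ be the feasible reference with $r^0_0=(x_0,0)$ and $r_n^0=0$ for $n\ge1$. It has $\delta=0$. Write $\mathbf e_1,\mathbf e_2$ for the unit vectors, and let $T=k+N$.

i) Run the controller with $r^0$, and suppose that all its problems have minimizers. Let $X$ be the terminal state planned at time $k$. Every feasible plan ending at $X$ has $u_{n|k}\ge(2/3)^{T-1-n}X$ componentwise. Equality is feasible and uniquely minimizes the stage costs. Hence $x_{k+1}=(2/3)^{N-1}X$.

Choose $i$ with $X^i\le1/2$, and change $r_{T+1}^x$ to $4\mathbf e_i$. This does not affect $x_{k+1}$, so the constraints force $x_{T+1}^i\le(3/2)^Nx_{k+1}^i\le3/4$.

On the other hand, the cheapest trajectory with $x_{T+1}^i=t\in[0,1]$ has $x_n=(2/3)^{T+1-n}t\,\mathbf e_i$ for $1\le n\le T+1$, and is zero afterwards. It is feasible because $(2/3)^T\le3/8$. Its cost is $(t-4)^2+gt^2$, where
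\[
g=1+2\sum_{j=1}^T(4/9)^j\le13/5 .
\]
This cost decreases on $[0,1]$, so $x_{T+1}^\rr=\mathbf e_i$. The error is at least $1/4$.

ii) Choose $J$ with $2d/3<(2/3)^J\le d$. Let $z$ be the feasible trajectory with states $(2/3)^{T+1+J-n}\mathbf e_1$ for $1\le n\le T+1+J$, and zero afterwards. Let $r$ equal $r^0$ up to time $T$, and $z$ from time $T+1$ on. The total cost of $z$ for this reference is at most $gd^2$. The same then holds for $y^\rr$, so $\delta\le2d$.

The controller produces the same $x_{k+1}$ for $r$ and for $r^0$. If $\|x_{k+1}\|\le(d/3)(2/3)^N$, then
\[
x_{T+1+J}^1\le(3/2)^{N+J}\|x_{k+1}\|\le1/2 .
\]
The same component of $y^\rr$ is at least $1-2d\ge3/4$.

iii) The second plant has a scalar state, $x_0=0$, and
\[
x_{n+1}=A_nx_n+G_nu_n^1+u_n^2-u_n^3,\qquad|x|\le1,\quad|u^1|\le1,\quad u^2,u^3\in[0,1].
\]
Divide time into episodes $\{k,\dots,k+N+1\}$, so that every $N\ge1$ occurs infinitely often. Within an episode, $A_n=1$ and $G_n=0$, except that $G_k=(N+1)^{-1/2}$ and $A_{k+N+1}=0$. The assumptions hold with $\bar y_n=(0,0,\frac12,\frac12)$ and $K_nx=(0,0,A_nx)$.

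Fix an episode belonging to the given $N$. Let $r_n^\pm=(0,0,-d,-d)$ for all $n$, except that the state reference at time $k+N+1$ is $\pm d$. We claim that the optimal trajectory has
\[
u_k^1=\pm\frac{d}{2\sqrt{N+1}},\qquad x_n=\pm\frac{d}{2(N+1)}\quad(k<n\le k+N+1),
\]
with all other entries zero. At this trajectory, half the derivative of the cost with respect to an increment added to $x_{n+1}$ is
\[
\psi_n=\sum_{j=n+1}^{k+N+1}(x_j-r_j^x)\quad\text{for }k-1\le n\le k+N,
\]
and $\psi_n=0$ otherwise. We have $|\psi_n|\le d$ and $\psi_k=\mp d/2$. Thus $u_n^1+G_n\psi_n=0$ and $d\pm\psi_n\ge0$, which are the optimality conditions of this convex problem. This proves the claim, and $d\le\delta\le2d$.

The two references agree up to time $k+N$, so the controller chooses the same $u_k$ for both. For one of them the error is at least $d/(2\sqrt{N+1})\ge\delta/(4\sqrt{N+1})$.
\end{proof}

By i), the worst-case error without the barrier need not tend to zero with $N$, whereas with the barrier it does. By ii), no controller with finite preview is ISS with zero offset on the first plant. Moreover, a linear gain bounded in $N$ forces an offset of order at least $(2/3)^N$. By iii), the gain $O(N^{-1/2})$ obtained for $m=\lfloor N/4\rfloor$ has the optimal order.

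\section{Conclusions}\label{sec:concl}
For LTV systems with bounded convex constraints and bounded references, uniform stabilizability and uniform strict feasibility make long-horizon barrier MPC recursively feasible and practically ISS about the optimal feasible reference. The same holds in a tube for smooth nonlinear systems with nearly feasible references. When the horizon moves every $\lfloor N/4\rfloor$ steps, the gain has the optimal order and the offset is optimal up to the constant in its exponent. We have not shown that the gain $O(N^{-1/4})$ for $m=1$ is sharp. Nonconvex constraints, inexact minimization and disturbances acting on the plant are not covered.

\end{document}
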